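\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs}

\renewcommand{\arraystretch}{1.3}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{The Price of Leverage Limits in\\ Entropy-Regularized Bayesian Markowitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely a policy of limited size can approach the value of the entropy-regularized Bayesian Markowitz problem. The model has one risky asset, a Gaussian prior of variance $P_0>0$ on the Sharpe ratio, horizon $T$, and a positive entropy weight. Confining positions to $[-L,L]$ costs $L^{-\theta+o(1)}$ as $L\to\infty$, where $\theta>0$ solves $P_0T=4/\theta-1/(\theta+2)$. With a known drift, or without entropy, the cost decays faster than every power. Among policies whose mean is the Bayesian Markowitz feedback, the best exponent is $1/(P_0T)$, which is less than $\theta/3$. We also find both exponents in closed form under a bound on the $k$-th moment of the position, for every $k\ge2$. Whenever that cost is a power, the Markowitz mean attains the optimal exponent if and only if $k\le 4-1/(1+P_0T)$. The known admissibility threshold $P_0T=7/2$ is the point $k=2$ on the boundary of the power-law region.
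\end{abstract}

\section{Introduction}
\label{sec:intro}

An entropy bonus rewards an investor for spreading positions widely, while any trading mandate limits their size. An unconstrained solution is a useful guide only if a generous limit costs little. We compute that cost when the drift has to be learned.

Three strands of earlier work bear on the question.

\begin{enumerate}
\item \textbf{The unconstrained problem:} \citet{au2026} combines the Bayesian Markowitz model of \citet{defranco2019} with the randomized policies of \citet{wang2020}. The optimizer is Gaussian, and its mean is the Bayesian Markowitz feedback at every entropy weight. Au calls this separation orthogonality. The optimizer has a finite second moment exactly when $P_0T<7/2$.

\item \textbf{Constrained randomization:} For utility maximization with positions in an interval, \citet{chau2024} obtain truncated Gaussian policies. \citet{nguyen2026} treat constraints under stochastic volatility, \citet{li2026} treat mean--variance selection without short sales, and arXiv:2612.26265 treats equilibrium strategies under position constraints. These works characterize or learn the solution for a given constraint.

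\item \textbf{Choosing the payoff first:} Under the pricing measure, a Bayesian investor can select a terminal payoff and then replicate it \citep{karatzas2001}. \citet{au2026b} uses this method for a robust Markowitz problem without randomization, and notes that a Gaussian prior makes the Markowitz terminal error bounded.
\end{enumerate}

The threshold $7/2$ concerns one policy and one moment. We prove lower bounds on the cost of \emph{every} policy, under any moment bound of order at least two or a hard position limit, and we construct policies that match them in the exponent. To our knowledge, no rate was known for any of these constraints. The bounds show that learning and entropy interact at every horizon, including horizons far below the threshold.

\subsection{Summary of Results}

All results concern one risky asset, a Gaussian prior with $P_0>0$, and entropy weight $\tau>0$. The model is fixed and $L\to\infty$. Put $z:=P_0T$, and define $p>2$ and $q>0$ by
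\begin{equation}
\label{eq:pq}
 z=\frac{4}{p-2}-\frac1p,\qquad q=\frac{(\sqrt{1+z}+\sqrt{1+2z})^2}{z^2}.
\end{equation}

\begin{enumerate}
\item \textbf{Two power tails.} Under the unconstrained optimizer, terminal wealth has tail index $p$. The standard deviation of the policy, at a uniformly random time, has tail index $q$ (Proposition~\ref{prop:tails}).

\item \textbf{Position limits.} The least excess cost of a policy supported in $[-L,L]$ is $L^{-(p-2)+o(1)}$. If the mean must be the Bayesian Markowitz feedback, it is $L^{-1/z+o(1)}$ (Theorem~\ref{thm:main}). The ratio of the exponents is $3+2/p$.

\item \textbf{Moment limits.} Let $2\le k<\infty$, and bound the $L^k$ norm of the position by $L$. For $k<\min(p,q)$, a large limit is free. For $k>\min(p,q)$, it costs $L^{-\Theta_k+o(1)}$, where
\[
 \Theta_k=\min\Big\{\frac{kq}{(k-q)^+},\ \frac{k(p-2)}{(k-p)^+}\Big\}
\]
and division by zero gives $\infty$ (Theorem~\ref{thm:main}). The case $k=2$ describes the problem of \citet{au2026} beyond its threshold.

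\item \textbf{The range of orthogonality.} For $k>\min(p,q)$, keeping the Markowitz mean attains $\Theta_k$ if and only if $k\le4-1/(1+z)$ (Proposition~\ref{prop:range}).
\end{enumerate}

\begin{center}
\begin{tabular}{lc}
\toprule
Model & Cost of the limit $|u|\le L$\\
\midrule
Learning only ($P_0>0$, $\tau=0$) & zero for large $L$\\
Entropy only ($P_0=0$, $\tau>0$) & $O(L^{-n})$ for every $n$\\
Both & $L^{-(p-2)+o(1)}$\\
Both, with the Markowitz mean & $L^{-1/z+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Key Notation}

\begin{center}
\begin{tabular}{p{2cm}p{9.8cm}}
\toprule
$m_t$ & Posterior mean of the Sharpe ratio\\
$Z_t$ & Discounted wealth minus the target\\
$\bar u_t,\ \varsigma_t$ & Mean and standard deviation of the policy $\pi_t$\\
$\|\pi\|_k$ & Leverage: the $L^k$ norm of the position\\
$\Delta_k,\ \Delta_k^\perp$ & Least excess cost under a leverage limit, over all policies and over those with the Markowitz mean\\
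$\xi_{s,t}$ & Size at time $t$ of the noise that the unconstrained optimizer injects at time $s$\\
\bottomrule
\end{tabular}
\end{center}

\section{Problem Formulation}
\label{sec:setup}

\subsection{Market and Filter}

We use the model of \citet{au2026}. The risky asset has known volatility $\sigma$ and unknown Sharpe ratio $\rho$. Observing its price amounts to observing $Y_t=\rho t+W_t$, where $W$ is a Brownian motion. Let $(\F_t)$ be the augmented filtration of $Y$.

\begin{assumption}
\label{assump:model}
The prior is $\rho\sim\N(m_0,P_0)$, independent of $W$. The constants $P_0,T,\sigma,\tau$ are positive. The prior mean $m_0$, initial wealth $x_0$ and target $w$ are arbitrary real numbers.
\end{assumption}

The posterior variance is $P_t=P_0/(1+P_0t)$. The posterior mean satisfies $dm_t=P_t\,d\widehat W_t$, where $d\widehat W_t=dY_t-m_t\,dt$ defines an $(\F_t)$-Brownian motion.

\subsection{Wealth Dynamics and Objective}

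Let $B$ be a Brownian motion independent of $(\rho,W)$, and let $(\G_t)$ be the augmented filtration of $(Y,B)$. An \emph{admissible policy} is a $(\G_t)$-progressive family of densities $\pi_t$ on $\R$ with $\E\int_0^T\!\int u^2\pi_t(u)\,du\,dt<\infty$. Its mean $\bar u_t$ and standard deviation $\varsigma_t$ drive the tracking error $Z_t=X_t-w$ of discounted wealth $X_t$:
\begin{equation}
\label{eq:wealth}
 dZ_t=\sigma\bar u_t\,dY_t+\sigma\varsigma_t\,dB_t,\qquad Z_0=x_0-w.
\end{equation}
This equation realizes the generator in \citet[eq.~(5)]{au2026}. Representing randomization by an extra Brownian motion is standard; see \citet{dai2023}, \citet{bender2023} and, with filtering, \citet{chen2026}. We let policies depend on $B$ because feedback on wealth does. The cost is
\[
 J(\pi)=\E\Big[Z_T^2+\tau\int_0^TH(\pi_t)\,dt\Big]\in(-\infty,\infty],\qquad H(\pi)=\int\pi\log\pi .
\]
The optimizer of \citet{au2026} is $\pi_t^*=\N(\bar u_t^*,\varsigma_t^{*2})$, with
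\begin{equation}
\label{eq:optimizer}
 \bar u^*_t=-\frac{h_tm_t}{\sigma}Z^*_t,\qquad \varsigma_t^{*2}=\frac{\tau}{2\sigma^2A_t},\qquad h_t=\frac1{1+2P_t(T-t)} .
\end{equation}
Here $Z^*$ is its tracking error, and $A_t$ is recalled in \eqref{eq:A}. We define $V:=J(\pi^*)$ by the formula above, whether or not $\pi^*$ is admissible. We will see that $V$ is finite and equals the infimum of $J$ over admissible policies for every $z>0$.

\subsection{Leverage Limits}

\begin{definition}[Leverage and its price]
For $2\le k<\infty$ put
\[
 \|\pi\|_k:=\Big(\frac1T\,\E\int_0^T\!\!\int_\R|u|^k\pi_t(u)\,du\,dt\Big)^{1/k}.
\]
Let $\|\pi\|_\infty$ be the least $L$ such that $\pi_t$ is supported in $[-L,L]$, $dt\otimes d\PP$-a.e. For $k\in[2,\infty]$ define
\[
 \Delta_k(L):=\inf\{J(\pi)-V:\ \|\pi\|_k\le L\}.
\]
A policy is \emph{orthogonal} if its mean is the Bayesian Markowitz feedback applied to its own wealth, $\bar u_t=-h_tm_tZ_t/\sigma$. Its variance and shape are unrestricted. Let $\Delta_k^\perp(L)$ be the same infimum over orthogonal policies.
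\end{definition}

Multiply time by $P_0$, the processes $Y,B$ by $\sqrt{P_0}$, positions by $\sigma/\sqrt{P_0}$, and $\tau$ by $1/P_0$. This preserves $J-V$ and orthogonality, and it multiplies $L$ by a constant. In all proofs we therefore take
\[
 P_0=\sigma=1,\qquad T=z .
\]
Constants $C$ may depend on the model and on fixed auxiliary parameters. They do not depend on the policy, on $L$, on the cutoff $D$ used below, or on the running times $s,t$. We write $f\asymp g$ for $f/C\le g\le Cf$.

Since $\sup_t|m_t|$ has all moments, the H\"older and Burkholder--Davis--Gundy (BDG) inequalities applied to $dZ=\bar um\,dt+\bar u\,d\widehat W+\varsigma\,dB$ give
\begin{equation}
\label{eq:moment}
 \big\|\sup_{t\le T}|Z_t|\big\|_{L^j(\PP)}\le|Z_0|+C\|\pi\|_k,\qquad 2\le k<\infty,\quad 1\le j<k .
\end{equation}

\section{Structure of the Unconstrained Optimizer}
\label{sec:structure}

\subsection{Pricing-Measure Form}

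Put $a_t=1+t$ and $b_t=1+2T-t$. Then $h_t=a_t/b_t$ increases to $1$, and $m_t=(m_0+Y_t)/a_t$. Under $\PP$, the process $m$ is a Gaussian martingale with independent increments and variance $v_t=t/a_t$.

The likelihood of the observations relative to Wiener measure is
\[
 F_t=a_t^{-1/2}\exp\big(\tfrac12a_tm_t^2-\tfrac12m_0^2\big).
\]
Define $d\Q=F_T^{-1}d\PP$ on $\G_T$. Under $\Q$, the processes $Y$ and $B$ are independent Brownian motions. We use the following formula repeatedly: for $\lambda\ge0$,
\begin{equation}
\label{eq:gauss}
 e^{-\lambda y^2/2}\,\N(x,v)(dy)=\frac{e^{-\lambda x^2/(2(1+\lambda v))}}{\sqrt{1+\lambda v}}\;\N\Big(\frac{x}{1+\lambda v},\frac{v}{1+\lambda v}\Big)(dy).
\end{equation}
It gives
\[
 G_t:=\E^\Q[F_T^{-1}\mid\F_t]=a_Tb_t^{-1/2}\exp\big(\tfrac12m_0^2-\tfrac12a_th_tm_t^2\big).
\]
Thus $dF=mF\,dY$ and $dG=-hmG\,dY$. Both $G$ and $hmG$ are bounded. The coefficient $A$ of \citet[Proposition 4.4]{au2026} is
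\begin{equation}
\label{eq:A}
 A_t=\frac1{F_tG_t}=\frac{\sqrt{a_tb_t}}{a_T}\,e^{-c(t)m_t^2},\qquad c(t):=h_t(T-t).
\end{equation}

By the product rule, an orthogonal policy has
\begin{equation}
\label{eq:GM}
 Z_t=G_tM_t,\qquad M_t=M_0+\int_0^t\frac{\varsigma_s}{G_s}\,dB_s,\qquad M_0=Z_0/G_0 .
\end{equation}
For $s\le t$ define
\[
 \kappa:=\sqrt{\tau/2},\qquad \nu_s:=\sqrt{F_s/G_s}\asymp e^{a_Th_sm_s^2/2},\qquad \xi_{s,t}:=\nu_sG_t .
\]
Then $\varsigma_s^*=\kappa\xi_{s,s}$, and \eqref{eq:GM} becomes
\begin{equation}
\label{eq:Zstar}
 Z_t^*=G_tM_t^*=M_0G_t+\kappa\int_0^t\xi_{s,t}\,dB_s .
\end{equation}
Integrals against $B$ are taken in the filtration $(\F_T\vee\G_s)_s$, in which $B$ remains a Brownian motion. If the integrand depends only on $Y$, the integral is centered Gaussian given $Y$. Since $\E G_T^2=G_0$ and $\E\xi_{s,T}^2=\E^\Q[F_sG_T/G_s]=1$,
\begin{equation}
\label{eq:second}
 \E (Z_T^*)^2=A_0Z_0^2+\kappa^2T .
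\end{equation}
Also $|H(\pi_t^*)|\le C(1+m_t^2)$, so $V$ is finite.

\subsection{Tail Indices}

For $2<\ell<\infty$ set
\begin{equation}
\label{eq:ql}
 q_\ell:=\frac{(\sqrt{1+2z}+\sqrt{1+\ell z})^2}{(\ell-2)z^2},\qquad q_2:=\infty,\qquad q_\infty:=1/z .
\end{equation}
Both $(\ell-2)q_\ell/\ell$ and $q_\ell/\ell$ are strictly decreasing in $\ell$. By \eqref{eq:pq},
\[
 z=\frac{3p+2}{p(p-2)},\qquad 1+2z=\frac{(p+2)^2}{p(p-2)},\qquad 1+pz=\frac{(2p)^2}{p(p-2)} .
\]
Hence $q_p=p$. It follows that $q_\ell>\ell$ for $\ell<p$, and $q_\ell<\ell$ for $\ell>p$.

\begin{lemma}[Gaussian moments]
\label{lem:moments}
For $2\le\ell<\infty$,
\[
 \xi_{s,s}\asymp e^{c(s)m_s^2/2},\qquad \E[\xi_{s,T}^\ell\mid\F_s]^{1/\ell}\asymp e^{c_\ell(s)m_s^2/2},
\]
where
\begin{equation}
\label{eq:cl}
 c_\ell(s):=a_Th_s-\frac{a_T}{1+\ell a_T(v_T-v_s)} .
\end{equation}
Moreover, $\max_sv_sc(s)=1/q$ and $\max_sv_sc_\ell(s)=1/q_\ell$, and both maxima are attained in $(0,T)$. Consequently, the following are bounded in $s$:
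\[
 \E\xi_{s,s}^\vartheta\ \ (0<\vartheta<q),\qquad \E\big[\E[\xi_{s,T}^\ell\mid\F_s]^{\vartheta/\ell}\big]\ \ (0<\vartheta<q_\ell),\qquad \E\xi_{s,T}^\ell\ \ (\ell<p).
\]
\end{lemma}

\begin{proof}
The first estimate is \eqref{eq:A}. The second is \eqref{eq:gauss} with $\lambda=\ell a_T$. Write $a=a_T$ and $r=T-s$. Since $v_T-v_s=r/(a\,a_s)$,
\[
 v_sc(s)=\frac{r(T-r)}{a+r},\qquad v_sc_\ell(s)=\frac{(\ell-2)\,a\,r(T-r)}{(a+r)(a+(\ell-1)r)} .
\]
For $\mu\ge0$, the substitution $x=r/(T-r)$ and AM--GM give
\[
 \frac{a\,r(T-r)}{(a+r)(a+\mu r)}=\frac{aT^2x}{(a+(a+T)x)(a+(a+\mu T)x)}\le\frac{T^2}{(\sqrt{a+T}+\sqrt{a+\mu T})^2},
\]
with equality at one $x\in(0,\infty)$. The choices $\mu=0$ and $\mu=\ell-1$ give the two maxima. Finally, $\E e^{\lambda m_s^2/2}$ is bounded as long as $\lambda$ is bounded and $\lambda v_s$ stays below a constant less than $1$.
\end{proof}

The lower bounds use one family of events. For $I=[s_0,s_1]\subset(0,T)$ and large $R$, let
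\begin{equation}
\label{eq:event}
 \Omega_R:=\Big\{R\le m_{s_0}\le R+1,\ \sup_{s\in I}|m_s-m_{s_0}|\le1\Big\}.
\end{equation}
By independence of increments, $\PP(\Omega_R)=\exp(-R^2/(2v_{s_0})+O(R))$.

\begin{proposition}[Power tails]
\label{prop:tails}
As $x\to\infty$,
\[
 \int_0^T\PP(\varsigma_t^*>x)\,dt=x^{-q+o(1)},\qquad \PP(|Z_T^*|>x)=x^{-p+o(1)} .
\]
\end{proposition}

\begin{proof}
For $\ell\ge2$, \eqref{eq:Zstar} gives $\E|Z_T^*|^\ell\le C+C\int_0^T\E\xi_{s,T}^\ell\,ds$. Both upper bounds now follow from Lemma~\ref{lem:moments} and Markov's inequality.

\emph{Standard deviation.} Given $\ell>q$, choose $I$ so that $\mu:=\min_Ic$ satisfies $\ell v_{s_0}\mu>1$. On $\Omega_R$ we have $\varsigma_s^*\ge\exp(\mu R^2/2-O(R))$ throughout $I$. So the integral is at least $x^{-\ell}$ for all large $x$.

\emph{Wealth.} Given $\ell>p$, choose $s_0\in(0,T)$ with $\ell c_\ell(s_0)>1/v_{s_0}$. By \eqref{eq:cl},
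\[
 \ell c_\ell(s_0)=\max_{y\in\R}\Big\{\ell a_T(h_{s_0}-y^2)-\frac{(y-1)^2}{v_T-v_{s_0}}\Big\}.
\]
Take the maximizing $y$ and put $\mu=a_T(h_{s_0}-y^2)$. For $s_1$ close to $s_0$,
\[
 \ell\mu>\iota:=\frac1{v_{s_0}}+\frac{(y-1)^2}{v_T-v_{s_1}} .
\]
The event $\Omega_R\cap\{|m_T-m_{s_1}-(y-1)R|\le1\}$ has probability $\exp(-\iota R^2/2+O(R))$. On it, $\xi_{s,T}\ge\exp(\mu R^2/2-O(R))$ for all $s\in I$. Given $Y$, the variable $Z_T^*$ is Gaussian with variance $\kappa^2\int_0^T\xi_{s,T}^2\,ds$. The modulus of any Gaussian variable exceeds its standard deviation with probability at least $1/4$. Therefore $\PP(|Z_T^*|>x)\ge x^{-\iota/\mu+o(1)}\ge x^{-\ell}$ for all large $x$.
\end{proof}

\subsection{The Excess Cost}

Let $\psi(x)=x-1-\log x\ge0$. Let $\delta(\pi_t)\ge0$ be the relative entropy of $\pi_t$ with respect to $\N(\bar u_t,\varsigma_t^2)$, so that
\begin{equation}
\label{eq:entropy}
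 H(\pi_t)=H(\pi_t^*)+\log(\varsigma_t^*/\varsigma_t)+\delta(\pi_t).
\end{equation}

\begin{proposition}[Excess-cost identity]
\label{prop:identity}
Every admissible policy satisfies
\begin{equation}
\label{eq:identity}
 J(\pi)-V=\E(Z_T-Z_T^*)^2+\tau\,\E\int_0^T\big[\psi(\varsigma_t/\varsigma_t^*)+\delta(\pi_t)\big]\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $K_t=\E[Z_T^*\mid\G_t]$. Conditioning first on $\F_T\vee\G_t$, and using $\E[G_T\mid\G_t]=1/F_t$, gives $K_t=M_t^*/F_t$. Hence $K_0=A_0Z_0$ and
\[
 dK_t=-m_tK_t\,d\widehat W_t+(\kappa^2/\varsigma_t^*)\,dB_t .
\]
In $d(ZK)$, the drift $K\bar um\,dt$ cancels against the covariation in $\widehat W$. So $Z_tK_t-\kappa^2\int_0^t\varsigma_s/\varsigma_s^*\,ds$ is a local martingale.

By Proposition~\ref{prop:tails} and Doob's inequality, $\sup|K|\in L^\ell$ for some $\ell>2$. By \eqref{eq:moment}, $\sup|Z|\in L^j$ for every $j<2$. Thus $\sup|ZK|$ is integrable. So is $\int_0^T\varsigma/\varsigma^*$, because $\varsigma^*$ is bounded below. It follows that
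\[
 \E[Z_TZ_T^*]=A_0Z_0^2+\kappa^2\,\E\int_0^T\varsigma_t/\varsigma_t^*\,dt .
\]
Together with \eqref{eq:second}, this yields
\[
 \E Z_T^2-\E(Z_T^*)^2=\E(Z_T-Z_T^*)^2+\tau\,\E\int_0^T(\varsigma_t/\varsigma_t^*-1)\,dt .
\]
Now use \eqref{eq:entropy} for the entropy terms.
\end{proof}

A good policy must therefore track both $\varsigma^*$ and $Z_T^*$. Each has a power tail, and each gives a lower bound.

\section{The Price of a Leverage Limit}
\label{sec:price}

\subsection{Exponents in Closed Form}

For $k\in[2,\infty]$, with $1/\infty=0$ and $1/0=\infty$, define
\[
 \vartheta_k:=\min\Big\{q,\ \frac{p-2}{1-2/k}\Big\},\qquad \vartheta_k^\perp:=\min\{q,q_k\}.
\]
Both numbers are greater than, equal to, or less than $k$ according as $\min(p,q)$ is. For $k>\min(p,q)$ put
\[
 \Theta_k:=\frac{\vartheta_k}{1-\vartheta_k/k},\qquad \Theta_k^\perp:=\frac{\vartheta_k^\perp}{1-\vartheta_k^\perp/k}.
\]

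\begin{theorem}[Price of leverage]
\label{thm:main}
Under Assumption~\ref{assump:model}, let $k\in[2,\infty]$ and $L\to\infty$.
\begin{enumerate}
\item[(i)] If $k<\min(p,q)$, then $\Delta_k(L)=\Delta_k^\perp(L)=0$ for all large $L$.
\item[(ii)] If $k=\min(p,q)$, then $0\le\Delta_k(L)\le\Delta_k^\perp(L)=O(L^{-n})$ for every $n$.
\item[(iii)] If $k>\min(p,q)$, then
\[
 \Delta_k(L)=L^{-\Theta_k+o(1)},\qquad \Delta_k^\perp(L)=L^{-\Theta_k^\perp+o(1)} .
\]
\end{enumerate}
For $k=\infty$, case (iii) always applies, with $\Theta_\infty=p-2$ and $\Theta_\infty^\perp=1/z$.
\end{theorem}

The last sentence follows from $zq>3+2\sqrt2$ and $z(p-2)=3+2/p\in(3,4)$. Nonnegativity is Proposition~\ref{prop:identity}. We prove the lower bounds in (iii) here, and all upper bounds in Section~\ref{sec:policies}.

For the lower bounds it suffices to treat finite $k$. Indeed, $\|\pi\|_k\le\|\pi\|_\infty$, and both exponents are continuous at $k=\infty$.

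\subsection{Lower Bound for All Policies}

\begin{proposition}
\label{prop:lower}
If $\min(p,q)<k<\infty$, then $\Delta_k(L)\ge L^{-\Theta_k+o(1)}$.
\end{proposition}

\begin{proof}
Let $\|\pi\|_k\le L$ and write $\Delta=J(\pi)-V$.

\emph{Standard deviation.} Suppose $q<\ell<k$. Where $\varsigma_t^*>2x$, either $\varsigma_t>x$ or $\psi(\varsigma_t/\varsigma_t^*)\ge\psi(1/2)$. By Propositions~\ref{prop:tails} and~\ref{prop:identity}, for large $x$,
\[
 x^{-\ell}\le\int_0^T\PP(\varsigma_t^*>2x)\,dt\le T(L/x)^k+\frac{\Delta}{\tau\psi(1/2)} .
\]
The choice $x^{k-\ell}=2TL^k$ gives $\Delta\ge L^{-k\ell/(k-\ell)}/C$. As $\ell\downarrow q$, the exponent tends to $kq/(k-q)$.

\emph{Wealth.} Suppose $p<\ell<j<k$. Where $|Z_T^*|>2x$, either $|Z_T|>x$ or $|Z_T-Z_T^*|>x$. Using \eqref{eq:moment} as well, for large $x$ and $L\ge1$,
\[
 x^{-\ell}\le\PP(|Z_T^*|>2x)\le C(L/x)^j+\Delta/x^2 .
\]
The choice $x^{j-\ell}=2CL^j$ gives $\Delta\ge x^{2-\ell}/2$. As $\ell\downarrow p$ and $j\uparrow k$, the exponent of $1/L$ tends to $k(p-2)/(k-p)$.

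The smaller of the exponents that apply is $\Theta_k$.
\end{proof}

\subsection{Lower Bound for Orthogonal Policies}

An orthogonal policy must hedge each injection of noise along every later price path. It can limit its future leverage only by withholding the noise.

\begin{proposition}
\label{prop:lower-perp}
If $\min(p,q)<k<\infty$, then $\Delta_k^\perp(L)\ge L^{-\Theta_k^\perp+o(1)}$.
\end{proposition}

\begin{proof}
If $\vartheta_k^\perp=q$, the first half of the preceding proof applies. Otherwise $\vartheta_k^\perp=q_k<k$. Fix $\ell\in(q_k,k)$. By Lemma~\ref{lem:moments}, there are $s_0\in(0,T)$ and $\mu<c_k(s_0)$ with $\ell v_{s_0}\mu>1$. Put $x=e^{\mu R^2/2}$. For any fixed $I=[s_0,s_1]$, the event \eqref{eq:event} has $\PP(\Omega_R)\ge x^{-\ell}$ when $R$ is large.

\emph{The later hedge is large.} Let
\[
 \omega:=\int_{s_1}^T\E\big[|h_tm_tG_t|^k\mid\F_{s_1}\big]\,dt,\qquad g(s,t):=\frac{a_th_t}{1+ka_th_t(v_t-v_s)} .
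\]
For $t$ bounded away from $s_1$, the tilted law of $m_t$ in \eqref{eq:gauss} has variance bounded below. The integrand of $\omega$ is then at least $\exp(-kg(s_1,t)m_{s_1}^2/2)/C$. The function $g$ is continuous, and $a_Th_{s_0}-g(s_0,T)=c_k(s_0)>\mu$. Fix $s_1$ close to $s_0$ and keep only times $t$ close to $T$. For large $R$ we obtain
\begin{equation}
\label{eq:omega}
 \omega\,\min_{s\in I}\nu_s^k\ge x^k\qquad\text{on }\Omega_R .
\end{equation}

\emph{The noise must be withheld.} Let $\pi$ be orthogonal with $\|\pi\|_k\le L$. Let $S\in\G_{s_1}$ be the event that $\varsigma_s\ge\varsigma_s^*/2$ on at least half of $I$, in Lebesgue measure. Recall that $\varsigma^*/G=\kappa\nu$. For $t\ge s_1$, Jensen's inequality and the It\^o isometry given $Y$, applied to \eqref{eq:GM}, yield
\[
 \E[|M_t|^k\mid\F_T]\ge\E\Big[\int_I\frac{\varsigma_s^2}{G_s^2}\,ds\Bigm|\F_T\Big]^{k/2}\ge\frac1C\,\min_I\nu^k\;\PP(S\mid\F_T)^{k/2}.
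\]
The right side is $\F_{s_1}$-measurable, since $B$ is independent of $Y$. Multiply by $|h_tm_tG_t|^k$, integrate over $[s_1,T]$, and take expectations. By \eqref{eq:omega} and Jensen's inequality on $\Omega_R$,
\[
 TL^k\ge\E\int_{s_1}^T|\bar u_t|^k\,dt\ge\frac1C\,x^{k-\ell}\,\PP(S\mid\Omega_R)^{k/2}.
\]
Choose $R$ so that $x^{k-\ell}=2^{k/2}CTL^k$. Then $\PP(S\mid\Omega_R)\le1/2$, and \eqref{eq:identity} gives
\[
 J(\pi)-V\ge\tau\psi(\tfrac12)\,\frac{|I|}{2}\,\PP(\Omega_R\setminus S)\ge\frac1C\,L^{-k\ell/(k-\ell)} .
\]
Let $\ell\downarrow q_k$.
\end{proof}

\section{Policies That Attain the Exponents}
\label{sec:policies}

Proposition~\ref{prop:lower} inspects the noise at two times only: when it is injected, and at maturity. A matching policy must control leverage at all times between. We first show that those times add no further obstruction.

\subsection{A Two-Endpoint Maximal Inequality}

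For each $s$, define a probability measure on $\F_T$ by $d\PP^s=\xi_{s,T}^2\,d\PP$, with expectation $\E^s$. On $\F_t$, for $t\ge s$,
\begin{equation}
\label{eq:Ps}
 \frac{d\PP^s}{d\Q}=\frac{F_sG_t}{G_s},\qquad \frac{d\PP^s}{d\PP}=A_t\xi_{s,t}^2 .
\end{equation}
Thus $\PP^s=\PP$ on $\F_s$. After time $s$, Girsanov's theorem gives $dY=-hm\,dt+dW^s$ for a $\PP^s$-Brownian motion $W^s$. Since $h_tm_t=(m_0+Y_t)/b_t$, this reads $d(h_tm_t)=dW^s_t/b_t$. Hence $N_t:=1+\sup_{r\le t}|m_r|$ satisfies
\begin{equation}
\label{eq:N}
 \E^s[N_T\mid\F_t]\le CN_t\quad(t\ge s),\qquad \sup_s\E^sN_T^j<\infty\quad(j<\infty).
\end{equation}

Fix $k\in[2,\infty]$ and put
\[
 \Gamma_{s,t}:=\xi_{s,t}^{1-2/k}A_t^{-1/k},\qquad \Gamma_s:=\max_{s\le t\le T}\Gamma_{s,t}.
\]
Note that $\Gamma_{s,s}=\xi_{s,s}$. For finite $k$ we have $\xi_{s,t}^k=A_t\xi_{s,t}^2\,\Gamma_{s,t}^k$. So $\Gamma_{s,t}^k$ is the leverage that a path uses per unit of the cost that it carries.

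\begin{lemma}[Two endpoints suffice]
\label{lem:endpoints}
Let $\vartheta\in(0,\infty)$ with $\vartheta\le k$, and put
\[
 \Sigma_s:=\xi_{s,s}^\vartheta+\E\big[\xi_{s,T}^{2+\vartheta(1-2/k)}\mid\F_s\big].
\]
Then, for $t\in[s,T]$ and $x>0$,
\[
 \E^s[\Gamma_{s,t}^\vartheta\mid\F_s]\le\Sigma_s,\qquad \PP^s(\Gamma_s>x\mid\F_s)\le x^{-\vartheta}\Sigma_s .
\]
\end{lemma}

\begin{proof}
Work conditionally on $\F_s$. Put $\beta=\vartheta/k\in[0,1]$ and $n=1+\vartheta-\beta>1$. Then $G_t\Gamma_{s,t}^\vartheta=\nu_s^{\vartheta-2\beta}F_t^\beta G_t^n$. By It\^o's formula, the $\Q$-drift of $F^\beta G^n$ is
\[
 \tfrac12m_t^2\,\varphi(h_t)\,F_t^\beta G_t^n,\qquad \varphi(h)=n(n-1)h^2-2n\beta h-\beta(1-\beta).
\]
The function $\varphi$ is convex, $\varphi(0)\le0$, and $h_t$ is positive and increasing. So there is a deterministic $t_0\in[s,T]$ with $\varphi(h_t)\le0$ on $[s,t_0)$ and $\varphi(h_t)>0$ on $(t_0,T]$.

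On $[s,t_0]$, the process $F^\beta G^n$ is a nonnegative local supermartingale, hence a supermartingale. Where $\varphi(h_t)>0$, we have $(n-1)h_t>2\beta$. There $F_t^\beta G_t^n\asymp\exp(\frac12a_t(\beta-nh_t)m_t^2)$ is bounded, so it is a true submartingale on $[t_0,T]$.

By \eqref{eq:Ps}, the process $\Gamma_{s,\cdot}^\vartheta$ is a $\PP^s$-supermartingale on $[s,t_0]$ and a $\PP^s$-submartingale on $[t_0,T]$. Its conditional means at $s$ and at $T$ are the two terms of $\Sigma_s$. This gives the first claim. Adding the maximal inequalities for the two intervals gives the second.
\end{proof}

\subsection{Passing to Bounded Support}

\begin{lemma}[Bounded support]
\label{lem:support}
Fix $\varepsilon>0$ and let $L=D^{1+\varepsilon}\to\infty$. Let $\pi^D$ be Gaussian policies with $\varsigma_t\le C_0D$ and $\E Z_T^2\le C_0$. Suppose that either
\begin{enumerate}
\item[(a)] $|\bar u_t|\le L/2$, or
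\item[(b)] $\|\pi^D\|_j=O(D)$ for every finite $j$.
\end{enumerate}
Then there are policies $\tilde\pi^D$ with $\|\tilde\pi^D\|_\infty\le L$ and $J(\tilde\pi^D)\le J(\pi^D)+O(D^{-n})$ for every $n$. In case (a), the mean, variance and wealth processes are unchanged.
\end{lemma}

\begin{proof}
Put $\gamma=L/(4C_0D)$. Condition a standard normal variable on $[-\gamma,\gamma]$ and rescale it to unit variance. Call the result $\zeta$. For large $\gamma$ we have $|\zeta|\le2\gamma$. Among Gaussian reference laws, the one with matching moments minimizes relative entropy. So the law of $\zeta$ has
\[
 \delta\le-\log\PP(|\N(0,1)|\le\gamma)=O(e^{-\gamma^2/2}).
\]
In case (a), use the law of $\bar u_t+\varsigma_t\zeta$ and apply \eqref{eq:entropy}.

In case (b), first clip the process $\bar u$ to $[-L/2,L/2]$, keeping the process $\varsigma$. As in \eqref{eq:moment}, this changes $Z_T$ in $L^2(\PP)$ by at most
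\[
 C\Big(\E\int_0^T|\bar u_t|^4\mathbf 1_{\{|\bar u_t|>L/2\}}\,dt\Big)^{1/4}=O\big(D\,(D/L)^{(j-4)/4}\big)
\]
for every $j>4$. So $\E Z_T^2$ changes by $O(D^{-n})$ for every $n$, and case (a) applies.
\end{proof}

\subsection{Trimming the Payoff}

In \eqref{eq:Zstar}, the noise injected at time $s$ is hedged into the terminal payoff $\xi_{s,T}$. We reduce that payoff on the price paths where it would use too much leverage, and we replicate what remains. For $D\ge1$ put
\[
 \chi_s:=\min(1,D/\Gamma_s),\qquad \Phi_s:=\chi_s\xi_{s,T},\qquad \xi^D_{s,t}:=\xi_{s,t}\min(1,D/\Gamma_{s,t}).
\]
The factor $\chi_s$ depends on the whole future price path. The replicating policy is nevertheless adapted.

\begin{lemma}[Replication]
\label{lem:replication}
There is a $(\G_t)$-progressive Gaussian policy $\pi^D$ with
\[
 \varsigma_s=\kappa\,\E^\Q[\Phi_s\mid\F_s],\qquad \bar u_t=-M_0h_tm_tG_t+\kappa\int_0^tU_{s,t}\,dB_s,
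\]
where $U_{s,t}$ is $\F_t$-measurable and $|U_{s,t}|\le CN_t\,\xi^D_{s,t}$. It satisfies $0<\varsigma_s\le\kappa\xi^D_{s,s}$ and
\[
 Z_T=M_0G_T+\kappa\int_0^T\Phi_s\,dB_s .
\]
\end{lemma}

The proof is in Appendix~\ref{app:replication}.

\begin{proposition}
\label{prop:upper}
If $\min(p,q)<k\le\infty$, then $\Delta_k(L)\le L^{-\Theta_k+o(1)}$.
\end{proposition}

\begin{proof}
Fix $0<\vartheta<\vartheta'<\vartheta_k$. Then $\vartheta'<\min(q,k)$ and $2+\vartheta'(1-2/k)<p$. Lemmas~\ref{lem:moments} and~\ref{lem:endpoints} give
\begin{equation}
\label{eq:Gamma}
 \E^s\Gamma_{s,t}^{\vartheta'}\le C,\qquad \PP^s(\Gamma_s>x)\le Cx^{-\vartheta'} .
\end{equation}

\emph{Cost.} Since $0<\Phi_s\le\xi_{s,T}$, we have $\E Z_T^2\le\E(Z_T^*)^2$. By \eqref{eq:Ps}, $\varsigma_s/\varsigma_s^*=\E^s[\chi_s\mid\F_s]$. Jensen's inequality and $\PP^s=\PP$ on $\F_s$ give
\[
 \E\log\frac{\varsigma_s^*}{\varsigma_s}\le\E^s\log^+\frac{\Gamma_s}{D}=\int_D^\infty\PP^s(\Gamma_s>x)\,\frac{dx}x\le CD^{-\vartheta}.
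\]
Hence $J(\pi^D)-V\le CD^{-\vartheta}$, by \eqref{eq:entropy}.

\emph{Leverage for finite $k$.} Since $\min(1,x)^k\le x^{k-\vartheta}$, we have
\[
 (\xi^D_{s,t})^k\le D^{k-\vartheta}\,A_t\xi_{s,t}^2\,\Gamma_{s,t}^\vartheta .
\]
By \eqref{eq:Ps}, H\"older's inequality, \eqref{eq:N} and \eqref{eq:Gamma},
\[
 \E(N_t\xi^D_{s,t})^k\le D^{k-\vartheta}\,\E^s[N_t^k\Gamma_{s,t}^\vartheta]\le CD^{k-\vartheta}.
\]
This bounds $\E\varsigma_s^k$ and $\E|U_{s,t}|^k$. The process $hmG$ is bounded, and $\bar u_t$ is Gaussian given $Y$, so $\E|\bar u_t|^k\le C+C\int_0^t\E|U_{s,t}|^k\,ds$. Thus $\|\pi^D\|_k\le CD^{1-\vartheta/k}$. Choose $D$ so that this bound equals $L$. Then $\Delta_k(L)\le CL^{-\vartheta/(1-\vartheta/k)}$. Let $\vartheta\uparrow\vartheta_k$.

\emph{Leverage for $k=\infty$.} Now $\xi^D_{s,t}\le D$. Hence $\varsigma\le\kappa D$ and $|U_{s,t}|\le CDN_t$, so $\|\pi^D\|_j=O(D)$ for every finite $j$. Lemma~\ref{lem:support}(b) gives $\Delta_\infty(D^{1+\varepsilon})\le CD^{-\vartheta}$. Let $\varepsilon\downarrow0$ and $\vartheta\uparrow\vartheta_\infty$.
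\end{proof}

\subsection{Shrinking the Variance}

The next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:upper-perp}
Parts (i) and (ii) of Theorem~\ref{thm:main} hold. In case (iii), $\Delta_k^\perp(L)\le L^{-\Theta_k^\perp+o(1)}$.
\end{proposition}

\begin{proof}
For a $(\G_t)$-progressive process $\eta$ with values in $(0,1]$, take the orthogonal Gaussian policy with $\varsigma=\eta\varsigma^*$. By \eqref{eq:GM}, $Z=GM$ with $dM=\kappa\eta\nu\,dB$. The It\^o isometry given $Y$ shows that $\E Z_T^2\le\E(Z_T^*)^2$. Hence
\begin{equation}
\label{eq:perp-cost}
 J(\pi)-V\le\tau\,\E\int_0^T\log(1/\eta_s)\,ds .
\end{equation}

\emph{Finite $k$.} Put
\[
 \Lambda_s:=\xi_{s,s}+\E[\xi_{s,T}^k\mid\F_s]^{1/k},\qquad \eta_s:=\min(1,D/\Lambda_s).
\]
By Lemma~\ref{lem:moments}, $\sup_s\E\Lambda_s^\vartheta<\infty$ for $0<\vartheta<\vartheta_k^\perp$. For such $\vartheta$, \eqref{eq:perp-cost} gives $J(\pi)-V\le CD^{-\vartheta}$.

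Lemma~\ref{lem:endpoints} with exponent $k$ gives $\E[\xi_{s,t}^k\mid\F_s]\le\Lambda_s^k$. By \eqref{eq:gauss}, tilting the conditional law of $m_t$ by $G_t^k$ shrinks both its mean and its variance. So
\[
 \E[|m_t|^k\xi_{s,t}^k\mid\F_s]\le C(1+|m_s|)^k\Lambda_s^k .
\]
The mean control $\bar u_t=-h_tm_t(M_0G_t+\kappa\int_0^t\eta_s\xi_{s,t}\,dB_s)$ is Gaussian given $Y$, and $\varsigma_s\le\kappa\eta_s\Lambda_s$. Therefore
\begin{equation}
\label{eq:perp-lev}
 \|\pi\|_k^k\le C+C\sup_s\E\big[(1+|m_s|)^k\min(\Lambda_s,D)^k\big].
\end{equation}
If $k<\vartheta_k^\perp$, H\"older's inequality shows that \eqref{eq:perp-lev} is finite even for $D=\infty$. Then $\|\pi^*\|_k<\infty$, which proves (i). Otherwise, H\"older's inequality bounds \eqref{eq:perp-lev} by $CD^{k-\vartheta}$. Hence $\Delta_k^\perp(L)\le CL^{-\vartheta/(1-\vartheta/k)}$. Letting $\vartheta\uparrow\vartheta_k^\perp$ proves (ii) and the bound in (iii).

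\emph{The case $k=\infty$.} Clipping the mean would destroy orthogonality, so we confine $M$ instead. Let $C_1$ bound $|hmG|$, and put $L=D^{1+\varepsilon}$ and $R=L/(2C_1)$. Take $D$ so large that $|M_0|\le R/2$. For an integer $n\ge2$, let $\phi(x)=(1-x^{2n})^+$. Solve the Lipschitz equation
\[
 dM_t=\kappa\min(\nu_t,D)\,\phi(M_t/R)\,dB_t,
\]
and set $\eta_t=\min(1,D/\nu_t)\,\phi(M_t/R)$.

On $(-1,1)$, the function $f=-\log\phi$ satisfies $f''\phi^2=\phi'^2-\phi\phi''\le8n^2x^{2n-2}$. By BDG, $\E M_t^{2n-2}\le CD^{2n-2}$. Let $T_j$ be the first time that $|M|/R$ reaches $1-1/j$. It\^o's formula gives, uniformly in $j\ge3$,
\[
 \E f(M_{t\wedge T_j}/R)\le f(M_0/R)+C(D/R)^{2n}\le CD^{-2n\varepsilon}.
\]
Since $f$ tends to infinity at $\pm1$, the process $M$ never reaches $\pm R$. By Fatou's lemma, $\E f(M_t/R)\le CD^{-2n\varepsilon}$. In particular $\eta>0$ and $|\bar u|\le L/2$.

Next, $v_sa_Th_s=s\,a_T/b_s\le T$. Hence $\sup_s\E\nu_s^\vartheta<\infty$ for $0<\vartheta<1/T=1/z$. For large $n$, \eqref{eq:perp-cost} gives $J(\pi)-V\le CD^{-\vartheta}$. Finally, $\varsigma_t\le\kappa DG_t\le CD$. Lemma~\ref{lem:support}(a) applies and preserves orthogonality, so $\Delta_\infty^\perp(D^{1+\varepsilon})\le CD^{-\vartheta}$. Let $\varepsilon\downarrow0$ and $\vartheta\uparrow1/z$.
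\end{proof}

\section{Limiting Cases}
\label{sec:limits}

The power laws need both learning and entropy.

\subsection{Known Drift: $P_0=0$}

In the solution of \citet{wang2020}, $\varsigma^*$ is deterministic and bounded, and $\bar u^*=-\rho Z^*/\sigma$. The process $Z^*$ solves a linear equation with bounded coefficients, so $\|\pi^*\|_j<\infty$ for every finite $j$. The proof of Lemma~\ref{lem:support}(b) does not use $P_0>0$. Applied to $\pi^D=\pi^*$, it gives $\Delta_k(L)\le\Delta_\infty(L)=O(L^{-n})$ for every $n$.

\subsection{No Randomization: $\tau=0$}

The optimal control of \citet{defranco2019} is the Markowitz feedback with $\varsigma=0$. By \eqref{eq:GM}, its position is $-M_0h_tm_tG_t$, which is bounded. Every sufficiently large limit is therefore free, and the Markowitz feedback remains optimal under it.

\section{Discussion}
\label{sec:discussion}

\subsection{Where Orthogonality Survives}

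\begin{proposition}[Range of orthogonality]
\label{prop:range}
Let $\min(p,q)<k\le\infty$. If $k\le4-1/(1+z)$, then $\Theta_k^\perp=\Theta_k$. Otherwise $\Theta_k^\perp<\Theta_k$.
\end{proposition}

\begin{proof}
The cases $k=2$ and $k=\infty$ follow from the formulas. For $2<k<\infty$ put $j=\sqrt{k-2}$, $e_1=\sqrt{1+z}$ and $e_2=\sqrt{1+2z}$. Then $z=e_2^2-e_1^2$, and
\[
 q^{-1/2}=e_2-e_1,\qquad q_k^{-1/2}=\Big(\sqrt{e_2^2+j^2z}-e_2\Big)\Big/j .
\]
So $q_k\ge q$ is equivalent to $e_2^2+j^2z\le(e_2+j(e_2-e_1))^2$. This simplifies to $je_1\le e_2$, that is, to $k\le4-1/(1+z)$.

It remains to compare $\vartheta_k^\perp$ and $\vartheta_k$. If $k\le p$, then $q<k$, while $q_k$ and $(p-2)/(1-2/k)$ are at least $k$. In this case $q_k\ge q$ and $\vartheta_k^\perp=\vartheta_k=q$. If $k>p$, monotonicity of $(\ell-2)q_\ell/\ell$ and $q_p=p$ give $q_k<(p-2)/(1-2/k)$. Then $\vartheta_k^\perp\le\vartheta_k$, with equality exactly when $q_k\ge q$.
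\end{proof}

We have $q=2$ exactly at $z=7/2$. So the threshold of \citet[Proposition 4.10]{au2026} is where the boundary $k=\min(p,q)$ meets $k=2$. Beyond it, the closed-form value $V$ is still the infimum. Coming within $\varepsilon$ of $V$ requires a mean-square position of $\varepsilon^{-(2/q-1)+o(1)}$, and shrinking the variance achieves this exponent.

Higher moments detect a second effect. Noise is injected when $|m_t|$ is large. If the belief then returns toward zero, the Markowitz feedback multiplies that noise by $G_T/G_s$. For $k=4$, this already produces a power law at every $z>7/4$, and no orthogonal policy attains its exponent.

\subsection{Relative-Entropy Penalties}

\citet[Remark 7.1]{au2026} asks about regularizers that do not separate from the mean control. Replace $H$ by relative entropy with respect to a density proportional to $\exp(-\lambda|u|^k/(\tau T))$, where $k\ge2$ and $\min(p,q)<k<\infty$. Up to a normalizing constant, the objective becomes $J(\pi)+\lambda\|\pi\|_k^k$. By Theorem~\ref{thm:main}, its infimum as $\lambda\downarrow0$ is
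\[
 V+\inf_{L>0}\{\Delta_k(L)+\lambda L^k\}=V+\lambda^{\vartheta_k/k+o(1)} .
\]
Over orthogonal policies it is $V+\lambda^{\vartheta_k^\perp/k+o(1)}$. For $k>4-1/(1+z)$, keeping the Markowitz mean therefore multiplies the excess cost by a power of $1/\lambda$.

\subsection{Numerical Illustration}

The table evaluates the closed forms. A dash means that the cost is not a power law.

\begin{center}
\begin{tabular}{cccccc}
\toprule
$P_0T$ & $p$ & $q$ & $\Theta_2=\Theta_2^\perp$ & $\Theta_\infty$ & $\Theta_\infty^\perp$\\
\midrule
$1$ & $5.37$ & $9.90$ & -- & $3.37$ & $1$\\
$7/4$ & $4$ & $4.66$ & -- & $2$ & $0.57$\\
$7/2$ & $3.04$ & $2$ & -- & $1.04$ & $0.29$\\
$8$ & $2.48$ & $0.79$ & $1.31$ & $0.48$ & $0.125$\\
\bottomrule
\end{tabular}
\end{center}

The first row is the numerical example of \citet{au2026}. The optimizer is admissible there, yet its terminal wealth has no sixth moment.

\section{Conclusion}
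\label{sec:conclusion}

For one asset and a Gaussian prior, we found the exact exponent of the cost of a position limit and of each moment limit of order $k\ge2$. Two tails determine it: that of the policy's standard deviation and that of terminal wealth. A position limit has a power-law cost at every horizon, which happens in neither parent model. In the power-law region, the separation between entropy and the mean control preserves the exponent up to $k=4-1/(1+P_0T)$ and no further.

\begin{remark}[Open questions]
We have not determined the factors $L^{o(1)}$, or the exact decay on the boundary $k=\min(p,q)$. A clipped Markowitz feedback is not orthogonal in our sense. It obeys the general lower bound, but we have not computed its own exponent. With several assets, the single sign change used in Lemma~\ref{lem:endpoints} can occur at a different time in each direction, so that case needs a further argument.
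\end{remark}

\appendix

\section{Proof of the Replication Lemma}
\label{app:replication}

\begin{proof}[Proof of Lemma~\ref{lem:replication}]
\emph{Construction.} Since $G_T$ is bounded,
\[
 \E^\Q\Phi_s^2\le\E^\Q\xi_{s,T}^2\le C\,\E^\Q[F_sG_T/G_s]=C .
\]
Martingale representation under $\Q$ gives
\[
 \Phi_s=\E^\Q[\Phi_s\mid\F_s]+\int_s^TU_{s,t}\,dY_t .
\]
The representation map is a bounded linear operator. So $U$ can be chosen in the space $\mathcal H$ of fields on $\{s<t\}$ that are jointly measurable, $(\F_t)$-predictable in $t$, and satisfy $\E^\Q\iint U^2\,ds\,dt<\infty$. For every $U\in\mathcal H$,
\begin{equation}
\label{eq:fubini}
 \int_0^T\Big(\int_0^tU_{s,t}\,dB_s\Big)dY_t=\int_0^T\Big(\int_s^TU_{s,t}\,dY_t\Big)dB_s .
\end{equation}
To see this, consider the fields $\zeta\,\mathbf 1_{(s_1,s_2]}(s)\mathbf 1_{(t_1,t_2]}(t)$ with $s_2\le t_1$ and $\zeta$ bounded and $\F_{t_1}$-measurable. Their span is dense in $\mathcal H$. On that span the two sides agree, and each is an isometry into $L^2(\Q)$ because $Y$ and $B$ are independent. The same approximation gives a $(\G_t)$-predictable version of the inner integral on the left.

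Define $\bar u$ and $\varsigma$ as in the lemma, using the optional projection for $\varsigma$. Then \eqref{eq:wealth}, \eqref{eq:fubini} and $dG=-hmG\,dY$ give the stated $Z_T$. Since $0<\chi_s\le\min(1,D/\Gamma_{s,s})$, we also have $0<\varsigma_s\le\kappa\xi^D_{s,s}$.

\emph{The bound on $U$.} We use the Clark--Ocone formula in the following form \citep[Section~1.3]{nualart2006}. Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. For a Brownian motion $Y$, the integrand representing $f(Y_{t_1},\dots,Y_{t_n})$ at time $t$ is the conditional expectation of $\sum_{i:\,t_i>t}\partial_if$ given $\F_t$.

Fix $s$ and condition on $\F_s$. Restrict the maximum defining $\Gamma_s$ to a finite grid $\mathcal T\subset[s,T]$ containing $s$ and $T$. The resulting payoff satisfies
\[
 \log\Phi_s^{\mathcal T}=\log\xi_{s,T}-\Big(\max_{t\in\mathcal T}\log\Gamma_{s,t}-\log D\Big)^+ .
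\]
Up to $\F_s$-measurable terms, each of $\log\xi_{s,t}$ and $\log\Gamma_{s,t}$ is a bounded deterministic multiple of $m_t^2$, and $m_t=(m_0+Y_t)/a_t$. Almost everywhere, the gradient of a finite maximum is the gradient of one of its terms. So $\Phi_s^{\mathcal T}$ is a bounded, locally Lipschitz function of the grid values of $Y$ after time $s$, with
\[
 \sum_i|\partial_i\Phi_s^{\mathcal T}|\le CN_T\,\Phi_s^{\mathcal T}.
\]
The constant does not depend on $\mathcal T$ or $D$. The integrand of $\Phi_s^{\mathcal T}$ is therefore bounded in modulus by $C\,\E^\Q[N_T\Phi_s^{\mathcal T}\mid\F_t]$.

Along nested grids with mesh tending to zero, $\Phi_s^{\mathcal T}$ decreases to $\Phi_s$ and is dominated by $\xi_{s,T}$. The integrands converge in $L^2(dt\otimes d\Q)$, and the bound passes to the limit. Finally, $\chi_s\le\min(1,D/\Gamma_{s,t})$, and the right side is $\F_t$-measurable. By \eqref{eq:Ps} and \eqref{eq:N},
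\[
 |U_{s,t}|\le C\min(1,D/\Gamma_{s,t})\,\E^\Q[N_T\xi_{s,T}\mid\F_t]=C\,\xi^D_{s,t}\,\E^s[N_T\mid\F_t]\le CN_t\,\xi^D_{s,t}
\]
almost everywhere. Setting $U=0$ on the exceptional set completes the proof.
\end{proof}

\end{document}
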